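# Ancestor regression in structural vector autoregressive models of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestor regression tests whether one component of a linear structural vector autoregression is a causal ancestor of another. Its error control is known for a fixed number $d$ of time series with acyclic instantaneous effects. We show that this control can fail once $d$ is of order $\sqrt T$, where $T$ is the length of the series. We then construct a corrected statistic that keeps the standard normal null limit and the local power whenever $d=o(T)$. It needs neither sparsity nor acyclicity, and it has the computational cost of least squares.

The range $d=o(T)$ is sharp. If $d$ is proportional to $T$, no statistic can have both guarantees in the same generality.

## 1 Introduction

With independent non-Gaussian innovations, causal relations in a linear time series model can be identified from observational data (Hyvärinen et al., 2010). Ancestor regression attaches p-values to such findings and stays valid when identification fails. Schultheiss and Bühlmann (2023) introduced it for independent observations. Schultheiss, Ulmer and Bühlmann (2024), henceforth SUB, extended it to structural vector autoregressive (SVAR) models. Their Theorem 3 gives a standard normal null limit for each fixed, stable and acyclic model. It leaves open how many series can be analyzed with a record of given length.

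### 1.1 Our contribution

We prove a null limit and a power expansion that hold uniformly over dense and possibly cyclic models with $d=o(T)$ (Theorem 1). For the default nonlinearities of SUB, no additional moments are needed. The statistic has to be modified, because the original one can fail at $d\asymp\sqrt T$ (Proposition 1). No further modification can enlarge the range (Theorem 2). We also control the family-wise error over a whole network when $d\log(2d)=o(T)$ (Theorem 3).

The closest results in growing dimension cover different situations.

- For independent data, Wang, Kolar and Drton (2023) test a single causal regression when $d\log^{11/2}T=o(T)$. Their confidence sets for causal orderings, which yield ancestral statements, require $d^2\log^{11/2}T=o(T)$.
- Krampe, Paparoditis and Trenkler (2023) treat large SVAR models under sparsity.
- Mikusheva and Sølvsten (2023) describe the feedback bias behind our Proposition 1. They correct it for proportionally many regressors when the design is strictly exogenous apart from linear feedback of the regression error. In ancestor regression, the error is a nonlinear function of the innovations that drive the design.
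- Chang and Kuchibhotla (2026) obtain normal limits for coefficients of misspecified linear regressions from independent data when $d\log^2T=o(T)$.

Our estimator belongs to the family of higher-order corrections that estimate a Neumann series by products of independent factors (Robins et al., 2008; Liu et al., 2017, 2026; Agarwal et al., 2017; Kong and Valiant, 2018; Chang and Kuchibhotla, 2026). Dropping observations to remove serial dependence is also an established device; see Bresler et al. (2020). The new technical step is a variance bound for corrections of order $\log T$ that loses no logarithmic factor (Proposition 2).

### 1.2 Structural vector autoregressive model

We observe $x_1,\dots,x_T\in\mathbb R^d$ from
$$x_t=\sum_{h=0}^p B_hx_{t-h}+\epsilon_t, \tag{1}$$
with fixed order $p\ge0$. Put $q=(p+1)d$. The vector $u_t\in\mathbb R^q$ stacks $x_t,\dots,x_{t-p}$, and $u_t^-$ stacks $x_{t-1},\dots,x_{t-p}$. We assume the following for an integer $K$.

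**(A1)** The $\epsilon_{t,l}$ are mutually independent with mean zero and finite positive variance. Their laws do not depend on $t$, and $\mathbb E\epsilon_{t,l}^4\le K(\mathbb E\epsilon_{t,l}^2)^2$.

**(A2)** The matrix $I-B_0$ is invertible, the reduced form of (1) is stable, and $x_t$ is its stationary solution. Moreover, $|\operatorname{corr}(a^\top u_t,b^\top u_{t-K})|\le1/2$ for all non-zero $a,b$.

Every fixed stable model satisfies the correlation bound for some $K$. The bound is invariant under invertible linear maps of $x_t$. It thus imposes no sparsity and no bound on the eigenvalues of the positive definite matrix $\Gamma=\mathbb E[u_tu_t^\top]$.

The causal graph has an edge $x_{t-h,k}\to x_{t,l}$ if $(B_h)_{lk}\ne0$. We write $k\in\mathrm{AN}^\tau(j)$ if it contains a directed path from $x_{t,k}$ to $x_{t+\tau,j}$. Paths of length zero count, so $j\in\mathrm{AN}^0(j)$. As in Lacerda et al. (2008), instantaneous cycles are allowed.

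### 1.3 Identifying $\mathrm{AN}^\tau$ via ancestor regression

Fix a triple $(k,j,\tau)$ with $\tau\le K$ and a function $f$. We use three population least squares residuals:

- $\zeta_t$ is the residual of $x_{t+\tau,j}$ on $u_t^-$. It is a linear function of $\epsilon_t,\dots,\epsilon_{t+\tau}$.
- $z_t$ is the residual of $x_{t,k}$ on the other entries of $u_t$, scaled to unit variance.
- $w_t$ is the residual of $f(\zeta_t)$ on $u_t$, and $\sigma^2=\mathbb Ew_t^2$.

Let $c_l$ and $\psi_l$ be the covariances of $z_t$ and $\zeta_t$, respectively, with the standardized $\epsilon_{t,l}$. Define
$$\mu=\mathbb E[z_tf(\zeta_t)]/\sigma,\qquad \lambda=\sum_{l=1}^d|c_l\psi_l|.$$
Here $\mu$ is the standardized form of the coefficient $\beta_k^{f,j,\tau}$ of SUB. The number $\lambda$ measures the strength of the ancestral connection without reference to $f$.

**Lemma 1.** *Assume (A1), (A2) and $0<\sigma<\infty$. If $k\notin\mathrm{AN}^\tau(j)$, then $\lambda=\mu=0$.*

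For acyclic $B_0$, the statement about $\mu$ is Theorem 1 of SUB. Their Theorem 2 describes ancestors with $\mu=0$ for every $f$, and we claim no power against these.

## 2 Estimation from data and asymptotics

SUB first regress $x_{t+\tau,j}$ and $x_t$ on $u_t^-$, which gives residuals $\hat\zeta_t$ and $\hat\xi_t$. Their statistic $s_k^{j,\tau}$ is the $k$-th z-value in the regression of $f(\hat\zeta_t)$ on $\hat\xi_t$. We run all these regressions over the rows $p<t\le T-\tau$.

**Proposition 1.** *Let $p=1$ and $f(x)=x^3$. Let $x_{t,1}=\epsilon_{t,1}$ and $x_{t,l}=x_{t-1,l}/2+\epsilon_{t,l}$ for $l\ge2$, with standard Gaussian innovations. Then $1\notin\mathrm{AN}^1(1)$, but if $d/\sqrt T\to\kappa\in(0,\infty)$,*
$$s_1^{1,1}\xrightarrow{\mathbb D}\mathcal N\big(-3\kappa/(2\sqrt{15}),\,1\big).$$

To remove this bias, set
$$m=\lceil\log T\rceil,\qquad g=m^2,\qquad n_0=\lceil\sqrt{qT}\rceil,\qquad L=\log(T/q).$$
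Choose successive intervals $W_0,\dots,W_m\subset\{1,\dots,T-\tau\}$, each preceded by $g+p+\tau$ unused time points. The pilot window $W_0$ has length $n_0$. The others have a common length $n$, taken as large as possible. Put $W=W_1\cup\dots\cup W_m$ and $N=mn$. If $d=o(T)$, then $N/T\to1$.

Let $f_L$ be the function with $f_L(0)=f(0)$ whose derivative is $f'$ clipped to $[-L,L]$.

**Algorithm 1 (corrected ancestor regression).**

1. Compute $\Gamma_i=|W_i|^{-1}\sum_{t\in W_i}u_tu_t^\top$ for $i=0,\dots,m$, and set $H=\Gamma_0^{-1}$.
2. Regress $x_{t+\tau,j}$ on $u_t^-$ over $W_0$ and call the coefficient $\hat a$. For $t\in W$ and $i\ge1$, put
$$y_t=f_L(x_{t+\tau,j}-\hat a^\top u_t^-),\qquad v_i=n^{-1}\sum_{t\in W_i}u_ty_t.$$
3. Starting from $b_\emptyset=0$, compute for all non-empty $\mathcal I\subset\{1,\dots,m\}$
$$b_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Big\{b_{\mathcal I\setminus i}+H\big(v_i-\Gamma_ib_{\mathcal I\setminus i}\big)\Big\}. \tag{2}$$
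4. With $\tilde b=b_{\{1,\dots,m\}}$ and $\tilde\sigma^2=N^{-1}\sum_{t\in W}(y_t-\tilde b^\top u_t)^2$, return
$$\tilde s_k^{j,\tau}=\frac{\sqrt N\,\tilde b_k}{\tilde\sigma\sqrt{H_{kk}}}$$
and the p-value $2\{1-\Phi(|\tilde s_k^{j,\tau}|)\}$. Set the statistic to zero if it is undefined.

Thus $\tilde b$ takes one approximate Newton step per window and averages over all $m!$ orders of the windows. Each step uses fresh data, so the bias contracts geometrically. The averaging restores the variance of the full sample. The recursion over subsets, in the manner of Held and Karp (1962), costs $O(2^mmq^2)=o(Tq^2)$ operations. The total cost is $O(Tq^2)$.

We call a model together with a triple $(k,j,\tau)$ a *setting*. A class of settings, of arbitrary dimensions, is *regular* if (A1), (A2) and the following condition hold with common $p$, $K$, $f$ and $\nu\ge1$.

**(A3)** The function $f$ is continuously differentiable with $|f'(x)|\le K(1+|x|)^{\nu-1}$. The variables $|\zeta_t|^{2\nu}$ are uniformly integrable over the class, and $\sigma^2\ge1/K$.

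For the default choice $f(x)=\operatorname{sign}(x)|x|^\nu$, every fixed setting covered by Theorem 3 of SUB with $\sigma>0$ forms a regular class.

**Theorem 1.** *Consider any sequence of settings from a regular class, with sample sizes such that $T/d\to\infty$.*

*(a) If $k\notin\mathrm{AN}^\tau(j)$, then $\tilde s_k^{j,\tau}\xrightarrow{\mathbb D}\mathcal N(0,1)$.*

*(b) More generally, if $\sqrt T\lambda$ is bounded, then $\tilde s_k^{j,\tau}-\sqrt T\mu\xrightarrow{\mathbb D}\mathcal N(0,1)$.*

*(c) If $\sqrt T\lambda\to\infty$, then $\tilde s_k^{j,\tau}=\sqrt T\mu+o_p(\sqrt T\lambda)$.*

In a fixed model, the original statistic satisfies $s_k^{j,\tau}/\sqrt T\to\mu$ in probability. Hence neither the correction nor the growing dimension reduces the signal to first order.

Since the sequence in Theorem 1 is arbitrary, a sample size linear in $d$ suffices for any prescribed accuracy.

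**Corollary 1.** *For each regular class and each $\varepsilon>0$, there is a constant $C$ such that*
$$\sup_x\big|\mathbb P(\tilde s_k^{j,\tau}\le x)-\Phi(x)\big|\le\varepsilon$$
*for all settings in the class with $k\notin\mathrm{AN}^\tau(j)$ and all $T\ge Cd$.*

Indeed, otherwise there would be a sequence with $T/d\to\infty$ that violates (a).

#### Adversarial setups

The dimension condition cannot be weakened by choosing another statistic.

**Theorem 2.** *There is a regular class with $p=\tau=1$ and $f(x)=x$, containing settings of every dimension $d\ge3$, with the following property. If $\liminf_T d_T/T>0$, then no sequence of statistics satisfies conclusion (b) along all sequences of settings of dimension $d_T$ from the class.*

This does not exclude valid tests of lower power in proportional dimension.

## 3 Inferring effects in networks

When the number of tests grows, convergence in distribution no longer justifies a Bonferroni correction. We use a majority vote instead, as in median-of-means estimation.

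Suppose that $M$ triples $(k,j,\tau)$ are tested, for instance all those with $k\ne j$ and $\tau\le p$. Fix $\alpha\in(0,1)$. Cut the series into $J=\lceil\log(M/\alpha)\rceil$ successive segments of length $T_1=\lfloor T/J\rfloor$, and run Algorithm 1 on each. Declare $k\in\mathrm{AN}^\tau(j)$ if $|\tilde s_k^{j,\tau}|>3$ on more than half of the segments.

**Theorem 3.** *Let all tested settings belong to one regular class, let $d\log(2d)=o(T)$, and fix $c>0$. With probability at least $1-\alpha-o(1)$, no false ancestor is declared and every tested triple with $|\mu|\ge\max(6/\sqrt{T_1},c\lambda)$ is declared.*

As in SUB, ancestors of declared ancestors can then be added without increasing the family-wise error rate.

## 4 Discussion

### 4.1 Outlook: lessons for independent data

With $p=0$, the results cover ancestor regression for independent observations.

Proposition 2 below does not involve the causal model. For independent data with whitened covariates $u\in\mathbb R^q$, its main condition is $\operatorname{var}(u^\top Au)\le C\|A\|_F^2$ for all $A$. Given a consistent pilot and bounded second moments of the response and of the score contrasts, it makes each contrast of $\tilde b$ asymptotically linear for $q=o(N)$. On this class of designs, the squared logarithm of Chang and Kuchibhotla (2026) is unnecessary. Their result covers a wider class of designs.

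### 4.2 Conclusion

After correction, ancestor regression keeps its level and its local power throughout the range $d=o(T)$, and in general no further. Our results are theoretical. The tuning parameters are chosen for the proofs, the constant in Corollary 1 is not explicit, and we have not studied the performance on short series.

## A Proofs

### A.1 Additional notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L_r}$ for norms of random variables. Constants $C$ depend only on the regular class and may change from line to line.

From Section A.4 on, the innovations are standardized and $u_t$ stands for $\Gamma^{-1/2}u_t$. Recursion (2) is equivariant under this change of coordinates. If $\theta$ is the normalized $k$-th column of $\Gamma^{-1/2}$, then
$$z_t=\theta^\top u_t,\qquad \tilde s_k^{j,\tau}=\frac{\sqrt N\,\theta^\top\tilde b}{\tilde\sigma\sqrt{\theta^\top H\theta}}. \tag{3}$$
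The companion form becomes $u_t=Fu_{t-1}+G\epsilon_t$ with $FF^\top+GG^\top=I$. Since $F^K=\mathbb E[u_tu_{t-K}^\top]$, (A2) gives $\|F^K\|\le1/2$. With $\rho=2^{-1/K}$, we obtain
$$u_t=\sum_{h\ge0}F^hG\epsilon_{t-h},\qquad\|F^h\|\le2\rho^h,\qquad \|F\|,\|G\|\le1. \tag{4}$$

By (A1), every linear form $X$ in the innovations satisfies $\|X\|_{L_4}\le C\|X\|_{L_2}$. Let $\Pi_t$ be the $L_2$ projection on the span of the entries of $u_t$. This span is the orthogonal sum of those of $\epsilon_t$ and $u_t^-$.

### A.2 Previous work

We use three published results. Inequalities for finitely many innovations extend to the series (4) by taking limits.

**(R1)** (Latała, 2005.) A matrix $X$ with independent centered entries satisfies
$$\mathbb E\|X\|\le C\Big\{\max_i\Big(\sum_l\mathbb EX_{il}^2\Big)^{1/2}+\max_l\Big(\sum_i\mathbb EX_{il}^2\Big)^{1/2}+\Big(\sum_{i,l}\mathbb EX_{il}^4\Big)^{1/4}\Big\}.$$

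**(R2)** (Rudelson and Vershynin, 2013.) If a vector $X$ has independent centered entries of sub-Gaussian norm at most $\ell$, then, for a universal $c>0$,
$$\mathbb P\big(|X^\top AX-\mathbb EX^\top AX|>x\big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\ell^4\|A\|_F^2},\frac{x}{\ell^2\|A\|}\Big)\Big\}.$$
We combine this with the usual net of at most $9^q$ unit vectors $a$, on which $\max_a|a^\top Aa|\ge\|A\|/2$ for every symmetric $q\times q$ matrix $A$.

**(R3)** (Orey, 1958.) Suppose each row of a triangular array is centered, uncorrelated and $K$-dependent, with variances summing to one. Under Lindeberg's condition, the row sums converge in distribution to $\mathcal N(0,1)$.

### A.3 Proof of Lemma 1

Consider $Z=\sum_l(I-B_0)_{lk}\,\epsilon_{t,l}/\mathbb E\epsilon_{t,l}^2$. It is a linear function of $u_t$ that is uncorrelated with $u_t^-$. Its covariance with $x_{t,i}$ is $\{(I-B_0)^{-1}(I-B_0)\}_{ik}=1\{i=k\}$. Hence $Z$ is a positive multiple of $z_t$. So $c_l\ne0$ requires $l=k$ or an edge $x_{t,k}\to x_{t,l}$.

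The coefficient $\Psi_h$ of $\epsilon_t$ in $x_{t+h}$ satisfies
$$\Psi_0=(I-B_0)^{-1},\qquad\Psi_h=\Psi_0\sum_{i=1}^{\min(h,p)}B_i\Psi_{h-i}.$$
By the Cayley–Hamilton theorem, $\Psi_0$ is a polynomial in $B_0$. So $\psi_l\neq0$ requires a directed path from $x_{t,l}$ to $x_{t+\tau,j}$.

For a non-ancestor $k$, it follows that $c_l\psi_l=0$ for all $l$. Then $z_t$ and $\zeta_t$ involve disjoint sets of innovations, and $\mu=0$. ∎

### A.4 Moment bounds

**Lemma 2.** *The following statements hold under (A1) and (A2).*

*(i) For every matrix $A$, $\operatorname{var}(\sum_{t=1}^nu_t^\top Au_t)\le Cn\|A\|_F^2$.*

*(ii) For $n\ge q$, $\|n^{-1}\sum_{t=1}^nu_tu_t^\top-I\|=O_p\{(q/n)^{1/6}\}$.*

*(iii) Let $\phi_t=\phi(\epsilon_{t+\tau},\epsilon_{t+\tau-1},\dots)$ satisfy $\|\phi_t\|_{L_4}\le A_1$. Suppose that, for every $h\ge0$, replacing $\epsilon_{t+\tau-h}$ by an independent copy changes $\phi_t$ by at most $A_2\rho^h$ in $L_4$, where $A_2\ge A_1$. Then*
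$$\operatorname{var}\Big(\sum_{t=1}^na^\top u_t\phi_t\Big)\le CnA_1A_2\|a\|^2.$$

*Proof.* (i) By (4), the stacked vector $(u_1,\dots,u_n)$ equals $\Lambda\epsilon$ with $\|\Lambda\|\le\sum_h\|F^hG\|\le C$. The sum is a quadratic form in $\epsilon$ with matrix $\Lambda^\top(I_n\otimes A)\Lambda$, whose squared Frobenius norm is at most $Cn\|A\|_F^2$. By (A1), the variance of such a form is at most $\max(K,2)$ times this squared norm.

(ii) Put $\ell=(n/q)^{1/6}$. Split each innovation as $\epsilon'+\epsilon''$, where $\epsilon'$ is the centered version of $\epsilon1\{|\epsilon|\le\ell\}$. Then
$$|\epsilon'|\le2\ell,\qquad\mathbb E\epsilon''^2\le K/\ell^2,\qquad\mathbb E\epsilon''^4\le16K,\qquad|\mathbb E\epsilon'^2-1|\le C/\ell.$$
Split the matrix with rows $u_t^\top$ accordingly as $V'+V''$. Applying (R1) to each lag in (4) gives
$$\mathbb E\|V''\|\le C\{\sqrt n/\ell+(nq)^{1/4}\}\le C\sqrt n/\ell.$$

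For a unit vector $a$, the variable $\|V'a\|^2$ is a quadratic form in $\epsilon'$ with mean $n\{1+O(1/\ell)\}$. Its matrix has spectral norm at most $C$ and squared Frobenius norm at most $Cn$. By (R2), for $x\ge1$, it deviates from its mean by more than $xn/\ell$ with probability at most $2e^{-xq/C}$. The net gives $\|V'^\top V'/n-I\|=O_p(1/\ell)$. Together with the bound on $V''$, this proves (ii).

(iii) We use the dependence coefficients of Wu (2005). Let $\|a\|=1$. By (4) and Hölder's inequality, the replacement changes $a^\top u_t\phi_t$ in $L_2$ by
$$\omega_h\le CA_1\rho^h+C\min(A_1,A_2\rho^h)\le C(A_1A_2\rho^h)^{1/2}.$$
Put $\omega_h=0$ for $h<0$. The Efron–Stein inequality bounds the variance by
$$\sum_{i\in\mathbb Z}\Big(\sum_{t=1}^n\omega_{t+\tau-i}\Big)^2\le n\Big(\sum_h\omega_h\Big)^2\le CnA_1A_2.\qquad∎$$

### A.5 Averaging over all orders

**Proposition 2.** *Let $(\Gamma_i,v_i)$, $i=1,\dots,m$, be independent with $\mathbb E\Gamma_i=I_q$ and $\mathbb Ev_i=b$. Put $r_i=v_i-\Gamma_ib$, $\bar r=m^{-1}\sum_ir_i$ and $N=mn$. Suppose that, for all matrices $A$ and vectors $a$,*
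$$\operatorname{var}\{\operatorname{tr}(A\Gamma_i)\}\le\kappa_1^2\|A\|_F^2/n,\qquad\operatorname{var}(a^\top r_i)\le\kappa_2^2\|a\|^2/n.$$
*Let $H$ be deterministic with $\eta:=\|I-H\|+5\kappa_1\sqrt{(q+m)/N}\le1/2$. Then the output of (2) satisfies, for every unit vector $a$,*
$$\|a^\top(\tilde b-b-\bar r)\|_{L_2}\le11\kappa_2\eta/\sqrt N+\eta^m\|b\|.$$

The proof reduces the claim to Gaussian matrices, for which we count cycles as in a Wick expansion.

**Lemma 3.** *Let $Y_1,\dots,Y_s$ be independent $q\times q$ matrices with independent standard Gaussian entries. Let $C_0,\dots,C_s$ be deterministic matrices of norm at most one, and let $\|a\|=1$. For a permutation $\pi$ of $\{1,\dots,s\}$, put $X_\pi=a^\top C_0Y_{\pi(1)}C_1\cdots Y_{\pi(s)}C_s$. Then*
$$\mathbb E\Big\|\sum_\pi X_\pi\Big\|^2\le s!\,(q+1)\cdots(q+s).$$

#### A.5.1 Proof of Lemma 3

By symmetry, the left side is $s!\sum_\pi\mathbb E\langle X_{\rm id},X_\pi\rangle$. Each $Y_i$ occurs once in each factor. The expectation therefore forces it to carry the same row index $\alpha_i$ and column index $\beta_i$ in both.

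Let $\alpha_0$ be the coordinate summed over in the inner product. Let $\beta_0$ be the row index of $a^\top C_0$, which takes a single value. The first factor then contributes
$$(a^\top C_0)_{\beta_0\alpha_1}(C_1)_{\beta_1\alpha_2}\cdots(C_s)_{\beta_s\alpha_0}.$$
Write $\chi_\pi$ for the cyclic permutation $(0\ \pi(1)\ \cdots\ \pi(s))$. The first factor links $\beta_i$ to $\alpha_{\chi_{\rm id}(i)}$, and the second links $\beta_i$ to $\alpha_{\chi_\pi(i)}$.

The sum over all indices thus factorizes over the cycles of $\chi_\pi^{-1}\chi_{\rm id}$. Each cycle gives the trace of a product of matrices of norm at most one, which is at most $q$ in absolute value. The cycle through $\beta_0$ gives the trace of a $1\times1$ matrix, which is at most one in absolute value. With $\operatorname{cyc}$ denoting the number of cycles, we get
$$|\mathbb E\langle X_{\rm id},X_\pi\rangle|\le q^{\operatorname{cyc}(\chi_\pi^{-1}\chi_{\rm id})-1}.$$

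The map $\pi\mapsto\chi_\pi^{-1}\chi_{\rm id}$ is injective. The sum of $q^{\operatorname{cyc}(\chi)}$ over all permutations $\chi$ of $s+1$ elements is $q(q+1)\cdots(q+s)$. This proves the lemma. ∎

#### A.5.2 Proof of Proposition 2

Put $R=I-H$ and $D_i=H(I-\Gamma_i)$. Unrolling (2) shows that $\tilde b-b$ is the average, over all permutations $\pi$ of $\{1,\dots,m\}$, of
$$\sum_{l=0}^{m-1}(R+D_{\pi(1)})\cdots(R+D_{\pi(l)})Hr_{\pi(l+1)}-(R+D_{\pi(1)})\cdots(R+D_{\pi(m)})\,b. \tag{5}$$
The term $l=0$ averages to $H\bar r$, and $\|a^\top R\bar r\|_{L_2}\le\eta\kappa_2/\sqrt N$.

For $l\ge1$, expand the product and fix the $s$ positions at which a factor $D$ is chosen. Write $(m)_s=m!/(m-s)!$. After multiplication by $a^\top$, the average of this part is $\|R\|^{l-s}S$, where
$$S=\frac1{(m)_{s+1}}\sum_{i_1,\dots,i_{s+1}\text{ distinct}}a^\top C_0D_{i_1}C_1\cdots D_{i_s}C_sHr_{i_{s+1}}$$
and $C_0,\dots,C_s$ are deterministic with norm at most one.

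Since $\|H\|\le2$, the covariance matrix of the centered vector $(\operatorname{vec}D_i,Hr_i)$ is at most
$$\operatorname{diag}\big(8\kappa_1^2I_{q^2}/n,\ 8\kappa_2^2I_q/n\big)$$
in the positive semidefinite order. Given the pairs with other indices, $S$ is affine in this vector. Therefore $\mathbb ES^2$ does not decrease when we replace the pairs, one at a time, by independent centered Gaussian vectors with the displayed covariance.

After the replacement, group the summands by the set $\{i_1,\dots,i_s\}$ and the index $i_{s+1}$. There are $(m)_{s+1}/s!$ groups, and they are mutually orthogonal in $L_2$. Lemma 3 gives
$$\mathbb ES^2\le\Big(\frac{8\kappa_1^2(q+m)}n\Big)^s\frac{8\kappa_2^2}{n\,(m)_{s+1}}.$$
For $1\le i\le m$, we have $(m)_i\ge(m!)^{i/m}\ge(m/e)^i$. As $8e<25$,
$$\|S\|_{L_2}\le\Big(5\kappa_1\sqrt{(q+m)/N}\Big)^s\,\frac{5\kappa_2}{\sqrt N}.$$

By the binomial theorem, the $l$-th term of (5) contributes at most $5\kappa_2\eta^l/\sqrt N$. The sum over $l\ge1$ is at most $10\kappa_2\eta/\sqrt N$.

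The same argument applies to the last product in (5), which ends in the deterministic vector $b$. There are now $(m)_s/s!$ orthogonal groups, and the resulting bound is $\eta^m\|b\|$. ∎

### A.6 Proof of Theorem 1

For use in Theorem 3, we also allow the process to start from a deterministic $u_0$ with $\|u_0\|\le T^2$. Population quantities always refer to the stationary law.

Choose $Q$ with orthonormal columns such that $Q^\top u_t$ is a whitened version of $u_t^-$. Then
$$y_t=f_L(\zeta_t-\delta^\top u_t),\qquad\delta=Q(Q^\top\Gamma_0Q)^{-1}\frac1{n_0}\sum_{t\in W_0}Q^\top u_t\zeta_t, \tag{6}$$
with $\delta=0$ if $p=0$. In particular, the statistic is a function of the pairs $(u_t,\zeta_t)$ in the windows.

**Step 1: independent windows.** Let $t_i=\min W_i$. Start a process $u_t^{(i)}$ at time $t_i-g$ from an independent draw of the stationary law, and drive it by the actual innovations. The arrays $(u_t^{(i)},\zeta_t)_{t\in W_i}$ have the stationary law. They are independent over $i$, because they use disjoint sets of innovations.

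By Markov's inequality, with probability tending to one, all $\|u_t\|$, $\|u_t^{(i)}\|$ and $|\zeta_t|$ with $1\le t\le T$ are at most $T^3$. By (4), we then have $\|u_t-u_t^{(i)}\|\le4T^3\rho^g$ for $t\ge t_i$.

Apply Lemma 2(ii) to $u^{(0)}$ on $W_0$ and on $\{t_0,\dots,T\}$. With probability tending to one, both the original and the independent windows satisfy
$$\|\Gamma_0-I\|\le1/2,\qquad\Big\|\sum_{i=1}^m\Gamma_i\Big\|\le2m. \tag{7}$$

On these events, $H,\delta,y_t,v_i,\Gamma_i$ are bounded by $T^C$, and their two versions differ by at most $T^C\rho^g$. Also, $\|I-H\Gamma_i\|\le5m$. Hence the two versions of $\tilde b$, and those of $\tilde\sigma$, differ by at most $T^C(5m)^m\rho^{m^2}$. This decays faster than every power of $T$. We may therefore analyze all factors in (3) with independent stationary windows.

**Step 2: the pilot.** Lemma 2(ii) gives $\|I-H\|=O_p\{(q/T)^{1/12}\}$.

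The summands in (6) are centered with squared $L_2$ norm at most $Cq$, since $\zeta_t$ is independent of $u_t^-$. They are uncorrelated at lags above $\tau$. Thus $\|\delta\|=O_p\{(q/n_0)^{1/2}\}$.

Put $\gamma=(q/T)^{1/13}$, so that $L^2\gamma\to0$. With probability tending to one, $\|I-H\|\le\gamma$ and $\|\delta\|\le\gamma$. We condition on such a pilot. The moment bounds below are uniform over these pilots.

**Step 3: linearization.** For $t\in W$, put $b=\mathbb E[u_ty_t]$ and $\tilde w_t=y_t-b^\top u_t$. Since $f_L$ is $L$-Lipschitz, $\|b\|\le\|y_t\|_{L_2}\le CL$. For the same reason, Lemma 2(iii) applies to $\tilde w_t$ with $A_1=A_2=CL$.

Together with Lemma 2(i), this verifies the conditions of Proposition 2 with $\kappa_1=C$, $\kappa_2=CL$ and $\eta\le C\gamma$. Eventually $\eta\le1/e$, so that $\eta^m\le e\eta/T$. For every unit vector $a$, we obtain
$$\Big\|\sqrt Na^\top(\tilde b-b)-\frac1{\sqrt N}\sum_{t\in W}a^\top u_t\tilde w_t\Big\|_{L_2}\le CL\gamma\to0. \tag{8}$$
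Summing over an orthonormal basis also gives
$$\mathbb E\|\tilde b-b\|^2\le CL^2q/N\to0. \tag{9}$$

**Step 4: the random term.** By Section A.3, $z_t=\sum_lc_l\epsilon_{t,l}$. Let $\mathcal D=\{l:|c_l|>|\psi_l|\}$ and define
$$z_t'=\sum_{l\in\mathcal D}c_l\epsilon_{t,l},\qquad\zeta_t'=\zeta_t-\sum_{l\in\mathcal D}\psi_l\epsilon_{t,l},\qquad w_t'=f_L(\zeta_t')-\Pi_tf_L(\zeta_t').$$
Both $\|z_t-z_t'\|_{L_2}^2$ and $\|\zeta_t-\zeta_t'\|_{L_2}^2$ are at most $\lambda$, and $\lambda\le\|\zeta_t\|_{L_2}\le C$. It follows that $\|\tilde w_t-w_t'\|_{L_4}\le CL(\gamma+\sqrt\lambda)$.

The products $z_t(\tilde w_t-w_t')$ and $(z_t-z_t')w_t'$ are centered, since the residuals are orthogonal to $u_t$. Lemma 2(iii) with $A_2=CL$ yields
$$\Big\|\frac1{\sqrt N}\sum_{t\in W}(z_t\tilde w_t-z_t'w_t')\Big\|_{L_2}\le CL(\gamma^{1/2}+\lambda^{1/4})=o(1+\sqrt T\lambda). \tag{10}$$
The last step uses $\lambda^{1/4}\le T^{-1/8}(1+\sqrt T\lambda)$.

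The projection $\Pi_tf_L(\zeta_t')$ involves only the $\epsilon_{t,l}$ with $l\notin\mathcal D$. So $z_t'$ is independent of the pair formed by $w_t'$ and the later innovations. Consequently, the $z_t'w_t'$ are centered, uncorrelated and $\tau$-dependent.

Because $\zeta_t'$ is a conditional expectation of $\zeta_t$, the variables $|\zeta_t'|^{2\nu}$ are uniformly integrable. Also, $|f_L(x)|\le C(1+|x|)^\nu$, and the projection is bounded in $L_4$. Thus $w_t'^2$ is uniformly integrable, and by independence so is $(z_t'w_t')^2$. In particular,
$$Z_T:=\frac1{\sigma\sqrt N}\sum_{t\in W}z_t'w_t'=O_p(1).$$

Suppose that $\lambda\to0$. As $f_L=f$ eventually on each compact set, $f_L(\zeta_t')-f(\zeta_t)\to0$ in probability. Uniform integrability gives convergence in $L_2$. So $\|w_t'-w_t\|_{L_2}\to0$ and $\operatorname{var}Z_T\to1$. Uniform integrability also gives Lindeberg's condition, and (R3) shows $Z_T\xrightarrow{\mathbb D}\mathcal N(0,1)$.

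**Step 5: the centering.** The variable $\Delta=\delta^\top u_t$ is independent of $\epsilon_t,\dots,\epsilon_{t+\tau}$ and has variance at most $\gamma^2$. For $s\in[0,1]$, let $\zeta^{l,s}=\zeta_t-s\psi_l\epsilon_{t,l}$. Since $\zeta^{l,1}-\Delta$ is independent of $\epsilon_{t,l}$,
$$\theta^\top b=\sum_lc_l\psi_l\int_0^1\mathbb E\big[\epsilon_{t,l}^2f_L'(\zeta^{l,s}-\Delta)\big]ds.$$
In the same way,
$$\sigma\mu=\sum_lc_l\psi_l\int_0^1\mathbb E\big[\epsilon_{t,l}^2f'(\zeta^{l,s})\big]ds.$$
Each $\zeta^{l,s}$ is a convex combination of $\zeta_t$ and a conditional expectation of $\zeta_t$, so it is bounded in $L_{2\nu}$. The Cauchy–Schwarz inequality gives $|\mu|\le C\lambda$.

Consider $f_L'(\zeta^{l,s}-\Delta)-f'(\zeta^{l,s})$. The event $\{|\Delta|>1\}$ contributes at most $(L+C)\gamma$ to its $L_2$ norm. On the complement, the difference tends to zero in probability, by uniform continuity of $f'$ on compact sets. There it is bounded by $C(1+|\zeta^{l,s}|)^{\nu-1}$, whose square is uniformly integrable. So the difference tends to zero in $L_2$, uniformly in $l$ and $s$. Hence
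$$|\theta^\top b-\sigma\mu|\le\lambda\cdot o(1). \tag{11}$$

**Step 6: the scale.** By (7) and (9), $\tilde\sigma=(N^{-1}\sum_{t\in W}\tilde w_t^2)^{1/2}+o_p(1)$. Moreover,
$$\|\tilde w_t-w_t\|_{L_2}\le L\gamma+\|f_L(\zeta_t)-f(\zeta_t)\|_{L_2}\to0.$$
The $w_t^2$ are uniformly integrable and $\tau$-dependent, so they obey the weak law of large numbers. Thus $\tilde\sigma/\sigma\to1$ in probability. By Step 2, $\theta^\top H\theta\to1$ as well.

Insert (8), (10) and (11) into (3), and use $N/T\to1$ and $|\mu|\le C\lambda$. This gives
$$\tilde s_k^{j,\tau}=\sqrt T\mu+Z_T+o_p(1+\sqrt T\lambda).$$
Parts (b) and (c) follow from Step 4. Part (a) follows from (b) and Lemma 1. ∎

### A.7 Proof of Theorem 2

Take standard Gaussian innovations, $x_{t,l}=\epsilon_{t,l}$ for $l\ge2$, and
$$x_{t,1}=\beta x_{t-1,2}+\sum_{l\ge3}\vartheta_lx_{t-1,l}+\epsilon_{t,1},\qquad|\beta|\le1,\quad\|\vartheta\|\le2.$$
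With $(k,j,\tau)=(2,1,1)$ and $f(x)=x$, we have $\sigma=1$, $\mu=\beta$ and $\lambda=|\beta|$. The class is regular with $K=3$.

Put $r=d-2$ and draw $\vartheta\sim\mathcal N(0,I_r/r)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting mixtures for $\beta=0$ and $\beta=T^{-1/2}$. Suppose that some statistics satisfy (b) along all sequences, and hence uniformly in $\|\vartheta\|\le2$. This ball has prior probability tending to one. The event that the statistic exceeds $1/2$ then shows that the total variation distance satisfies
$$\liminf\operatorname{TV}(\mathbb P_0,\mathbb P_1)\ge2\Phi(1/2)-1. \tag{12}$$

Revealing $x_{0,l}$ for $l\ge2$ can only increase this distance. Let $v=(x_{t-1,2})_{t\le T}$, $X=(x_{t-1,l})_{t\le T,\,l\ge3}$ and $A=XX^\top/r$. Given the series $l\ge2$, the first series has law $\mathcal N(\beta v,I+A)$. The conditional distance is therefore $2\Phi(\sqrt\Upsilon/2)-1$, where $\Upsilon=v^\top(I+A)^{-1}v/T$.

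We have $\mathbb E\operatorname{tr}A=T$ and $\mathbb E\operatorname{tr}A^2=T(T+r+1)/r$. By the Cauchy–Schwarz inequality,
$$1-\mathbb E\Upsilon=\frac{\mathbb E\operatorname{tr}\{A(I+A)^{-1}\}}T\ge\frac{(\mathbb E\operatorname{tr}A)^2}{T\,\mathbb E\operatorname{tr}(A+A^2)}=\frac1{2+(T+1)/r}.$$
The right side is bounded away from zero. Jensen's inequality gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le2\Phi(\sqrt{\mathbb E\Upsilon}/2)-1$, which contradicts (12). ∎

### A.8 Proof of Theorem 3

Since $M\le(K+1)d^2$, we have $T_1/d\to\infty$. Consider a null triple or a triple satisfying the stated bound on $|\mu|$. Let $E_i$ be the event that segment $i$ votes wrongly and that the state preceding it has norm at most $T_1^2$.

Section A.6 covers such initial states. Apply Theorem 1 along subsequences on which $\sqrt{T_1}\lambda$ is bounded or diverges. The limiting conditional probability of a wrong vote is at most $2\Phi(-3)<0.01$. Hence, for large $T$, the probability of $E_i$ given the past is at most $0.01$, uniformly over these triples.

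At least $J/2$ of the $E_i$ therefore occur with probability at most $2^J(0.01)^{J/2}=5^{-J}\le\alpha/M$. The probability that some initial state has norm above $T_1^2$ is at most $Jq/T_1^4\to0$. A union bound over the triples completes the proof. ∎

### A.9 Proof of Proposition 1

Write $e_t=\epsilon_{t,1}$, so that $\zeta_t=e_{t+1}$. Vectors run over $2\le t\le T-1$, and their products and powers are taken entrywise.

Let $S$ have the columns $(e_{t-1})$ and $(\sqrt3x_{t-1,l}/2)$ for $l\ge2$. Let $U$ consist of these and the columns $(\epsilon_{t,l})$ for $l\ge2$. Denote the corresponding projections by $P_S$ and $P_U$. Put $h=P_S\zeta=S\delta$ and $P_Ue=U\delta'$. Then
$$s_1^{1,1}=\frac{(e-U\delta')^\top(\zeta-h)^3}{\hat\sigma\,\|e-U\delta'\|},$$
where $\hat\sigma$ is the residual standard deviation. We need three estimates.

*Bilinear forms.* Let $a,b$ be among $e$, $\zeta$, $\zeta^3$ and $e(\zeta^2-1)$. Each entry of $U^\top a$ has second moment $O(T)$. Lemma 2(ii) therefore gives $\|\delta\|,\|\delta'\|=O_p(\sqrt{d/T})$ and
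$$a^\top P_Ub=a^\top UU^\top b/T+o_p(d).$$
The first column of $U$ contributes $O_p(1)$. Given the first series, the others contribute independent terms with common variance $O_p(1)$ and mean
$$\frac1T\sum_{t,t'}a_tb_{t'}\big(2^{-|t-t'|}+1\{t=t'\}\big).$$
For $P_S$, the indicator is omitted. The law of large numbers yields
$$e^\top P_U\zeta^3=3d/2+o_p(d),\qquad h^\top\{e(\zeta^2-1)\}=o_p(d). \tag{13}$$

*Weighted Gram matrices.* For $a=e\zeta$ and $a=\zeta^2-1$,
$$\|U^\top\operatorname{diag}(a)U\|=o_p(T). \tag{14}$$
Indeed, the entries of the first row have second moment $O(T)$, so this row has norm $O_p(\sqrt{dT})$. Given the first series, the remaining block has mean $(\sum_ta_t)I$, of norm $O_p(\sqrt T)$. By (R2) and a net, it deviates from this mean by $O_p(\max_t|a_t|\sqrt{dT})=O_p(T^{3/4}\log T)$.

*Fitted values.* The largest row norm of $S$ is $O_p(\sqrt d)$. By Lemma 2(ii), replacing $\delta$ by $S^\top\zeta/T$ changes the $h_t$ by $O_p(T^{-1/12})$, uniformly in $t$. After this replacement, the first column contributes $O_p(\sqrt{\log T/T})$. Given the series $l\ge2$, the rest is centered Gaussian with variance $O_p(d/T)$, uniformly in $t$. Thus
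$$\max_t|h_t|=O_p(T^{-1/12}). \tag{15}$$

Now take the inner product of $e-U\delta'$ with
$$(\zeta-h)^3=\zeta^3-3h-3(\zeta^2-1)h+3\zeta h^2-h^3.$$
The term $-3h$ contributes zero. By (13), $e^\top\{(\zeta^2-1)h\}=o_p(d)$. By (14), both $(U\delta')^\top\{(\zeta^2-1)h\}$ and $e^\top(\zeta h^2)$ are $o_p(d)$. The other terms containing $h$ are $O_p(d\sqrt{\log T})\max_t|h_t|$, which is $o_p(d)$ by (15). The numerator is therefore
$$\sum_te_te_{t+1}^3-3d/2+o_p(\sqrt T).$$
By (R3), the sum divided by $\sqrt T$ converges in distribution to $\mathcal N(0,15)$.

Finally, $\|e-U\delta'\|^2/T\to1$ in probability, and $\|(\zeta-h)^3-\zeta^3\|=O_p(\sqrt d\log T)$. The projection of $\zeta^3$ on the span of $e$ and $U$, which contains the columns of $\hat\xi$, has squared norm $O_p(d)$. Hence $\hat\sigma^2\to\mathbb Ee_t^6=15$ in probability, and the claim follows. ∎
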